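# Finite-Time Regret in the Dueling Bandit Problem: A Total Order Reduces $K^2$ to $K^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotically optimal regret of the $K$-armed dueling bandit problem is the same whether the arms are totally ordered or only have a Condorcet winner (Komiyama et al., 2015). We show that the two models differ polynomially in finite time. Suppose that every suboptimal arm loses to some arm by a known margin $\gamma$. The minimax regret is then $\Theta(K\log T/\gamma)$ plus a term independent of $T$. This term is $\tilde\Theta(K^2/\gamma^2)$ under the Condorcet assumption and $\tilde\Theta(K^{3/2}/\gamma+K/\gamma^2)$ under a total order. It disappears under moderate or strong stochastic transitivity. We also give an asymptotically optimal algorithm that knows neither the margin nor the model. For bounded asymptotic constants, its regret grows with the smallest gap $\Delta$ as $\Delta^{-1/2}$ under a total order and as $\Delta^{-1}$ in general. Both exponents are optimal.

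## 1 Introduction

In the dueling bandit problem (Yue et al., 2012), a forecaster repeatedly picks two of $K$ arms and observes which one is preferred. Regret is measured against the Condorcet winner, the arm that beats every other arm. A suboptimal arm can be ruled out by any arm that beats it. Thus an arm that is nearly tied with the winner may still be easy to eliminate, provided that the forecaster finds the right opponent.

Asymptotically, finding that opponent is free. In finite time it requires a search through about $K^2$ pairs. Moreover, the regret of a duel depends on how its two arms fare against the unknown winner, and the duel does not reveal this. This paper determines what the search costs and how the cost depends on transitivity.

**Related work:** Early algorithms assumed a total order together with a form of stochastic transitivity (Yue et al., 2012; Yue and Joachims, 2011). RUCB (Zoghi et al., 2014) needs only a Condorcet winner. Komiyama et al. (2015) identified the optimal coefficient $C^*$ of $\log T$, in which each arm is eliminated by its cheapest opponent. They attained it with RMED2FH and proved that a total order does not lower it. Their remainder is more than quadratic in $K$, with constants that depend on the matrix.

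Saha and Gaillard (2022) removed the quadratic term and obtained regret $O(\sum_i\log T/\Delta_i)$, where $\Delta_i$ is the gap between the winner and arm $i$. This bound ignores all other opponents and can exceed $C^*\log T$ by an arbitrarily large factor.

Other opponents have been exploited for identifying the winner. Karnin (2016) introduced the find-then-verify scheme that we also use. Saad, Thuot and Verzelen (2026) characterized the number of duels needed to locate informative entries, with lower bounds that permute those entries. These works count duels and do not weigh them by regret. When each arm has a single opponent with margin $\gamma$, their search terms have order $K^2/\gamma^2$.

For weak regret, Chen and Frazier (2017) proved bounds of order $K\log K$ under a total order and $K^2$ under the Condorcet assumption. That difference is not inherent, since a linear bound holds without transitivity (see Wang and Ding, 2026). Discrepancies between asymptotic and finite-time optimality in other models are studied by Marinov, Mohri and Zimmert (2022) and by Wagenmaker and Foster (2023).

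In summary, we know of no tight finite-time regret bound that accounts for the best opponents, and of no polynomial separation between the total order and Condorcet models in this problem.

**Contribution:**

- **Regret lower bounds.** If every suboptimal arm loses to some arm by $\gamma$, then regret of order $K^2/\gamma^2$ is unavoidable under the Condorcet assumption. Under a total order, regret of order $K^{3/2}/\gamma+K/\gamma^2$ is unavoidable.
- **A matching algorithm.** VETO1 attains the second bound up to logarithmic factors. This gives the table below, in which $\tilde\Theta$ hides only powers of $\log(K/\gamma)$.
- **An adaptive algorithm.** VETO2 needs only $K$ and $T$, and it attains $C^*$ asymptotically. Up to logarithmic factors, its bound is never worse than $\sum_i\log T/\Delta_i$, and it has the optimal dependence on the smallest gap in both models.

| Model | Minimax regret with margin $\gamma$ |
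|---|---|
| Strong or moderate transitivity | $\Theta(K\log T/\gamma)$ |
| Total order | $\Theta(K\log T/\gamma)+\tilde\Theta(K^{3/2}/\gamma+K/\gamma^2)$ |
| Condorcet winner | $\Theta(K\log T/\gamma)+\tilde\Theta(K^2/\gamma^2)$ |

## 2 Problem Setup

A preference matrix $M=\{\mu_{i,j}\}$ on the arms $[K]$ satisfies $\mu_{i,j}=1-\mu_{j,i}$. In round $t\le T$ the forecaster selects a pair $(i_t,j_t)$, possibly with $i_t=j_t$, and $i_t$ wins with probability $\mu_{i_t,j_t}$. Put $\Delta_{i,j}=\mu_{i,j}-1/2$. We say that $i$ *beats* $j$ *by* $\Delta_{i,j}$ when this number is positive.

The Condorcet winner beats all other arms, which we call *losers*. Its index is unknown to the forecaster. Outside Appendix A we denote it by $1$. The *gap* of arm $i$ is $\Delta_i=\Delta_{1,i}$, and the regret is
$$R(T)=\sum_{t\le T}\frac{\Delta_{i_t}+\Delta_{j_t}}2 .$$

We consider four nested models $\mathcal M_{\rm s}\subset\mathcal M_{\rm m}\subset\mathcal M_{\rm o}\subset\mathcal M_{\rm C}$. Matrices in $\mathcal M_{\rm C}$ have a Condorcet winner. In $\mathcal M_{\rm o}$, "beats" is a total order $\succ$. Moderate transitivity ($\mathcal M_{\rm m}$) also requires $\Delta_{i,k}\ge\min\{\Delta_{i,j},\Delta_{j,k}\}$ whenever $i\succ j\succ k$. Strong transitivity ($\mathcal M_{\rm s}$) requires this with the maximum in place of the minimum.

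Let $d$ be the Bernoulli KL divergence. For a loser $i$, let
$$c_i=\min_{j:\,\Delta_{j,i}>0}\frac{\Delta_i+\Delta_j}{2d(\mu_{i,j},1/2)},$$
and let $b(i)$ be a minimizer. Put $C^*=\sum_i c_i$ and $c_{\max}=\max_i c_i$. Komiyama et al. (2015, Theorem 2) showed that an algorithm with subpolynomial regret throughout $\mathcal M_{\rm C}$, or throughout $\mathcal M_{\rm o}$, has $\liminf \mathbb E[R(T)]/\log T\ge C^*$ on that model. Since $2x^2\le d(1/2+x,1/2)\le4x^2$, every $j$ that beats $i$ satisfies
$$\frac{\Delta_i+\Delta_{b(i)}}{8\Delta_{b(i),i}^2}\le c_i\le\frac{\Delta_i+\Delta_j}{4\Delta_{j,i}^2}.\tag{1}$$

A matrix has *margin* $\gamma$ if every loser is beaten by at least $\gamma$ by some arm. This implies $C^*\le K/(4\gamma^2)$, but it allows arbitrarily small gaps. Define
$$V(\mathcal M)=\inf_{\text{algorithms}}\ \sup_{M\in\mathcal M\text{ with margin }\gamma}\mathbb E[R(T)],$$
where the algorithm may depend on $K,T,\gamma$ and $\mathcal M$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

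### 2.1 Regret lower bounds

**Lemma 1 (Hard matrices).** *Let $K\ge12$, $0<\Delta\le\gamma\le1/4$ and $T\ge K/\Delta^2$. For every algorithm, each of the following holds for some matrix $M$ with margin $\gamma$ in which every loser has gap at least $\Delta$.*

1. *$M\in\mathcal M_{\rm C}$, $c_{\max}\le2+\Delta/\gamma^2$, and $\mathbb E[R(T)]=\Omega(\min\{K^2/\gamma^2,\,K/\Delta\})$.*
2. *$M\in\mathcal M_{\rm o}$ and $\mathbb E[R(T)]=\Omega(\min\{K/\gamma^2,\,1/\Delta\})$.*
3. *$M\in\mathcal M_{\rm o}$, $c_{\max}\le2+\Delta/\gamma^2$, and $\mathbb E[R(T)]=\Omega(\min\{K^{3/2}/\gamma,\,K/\Delta\})$.*

In part 3, the winner is the head of a hidden path. Each useful opponent has a decoy whose gap is about $\gamma/\sqrt K$. Recognizing the decoy and searching through it blindly both cost about $\sqrt K/\gamma$.

**Theorem 2 (Regret lower bounds).** *For $K\ge12$, $\gamma\le1/4$ and $T\ge K^3/\gamma^4$,*
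$$V(\mathcal M_{\rm s})=\Omega\Big(\frac{K\log T}\gamma\Big),\qquad V(\mathcal M_{\rm o})=\Omega\Big(\frac{K\log T}\gamma+\frac{K^{3/2}}\gamma+\frac K{\gamma^2}\Big),$$
$$V(\mathcal M_{\rm C})=\Omega\Big(\frac{K\log T}\gamma+\frac{K^2}{\gamma^2}\Big).$$

Both results are proved in Appendix A.

## 3 VETO Algorithms

Our algorithms do not make fewer duels than exhaustive search. They make the duels cheap. Throughout, every estimate uses fresh duels. To *commit* to $w$ means to play $(w,w)$ in all remaining rounds. Procedures are analyzed as if they ran to completion, since stopping at round $T$ only reduces regret.

### 3.1 Trials and the sieve

Fix $B=2^D$ with $D\ge1$. A *trial* of arm $w$ against arm $j$ starts a counter at $1$ and duels $(w,j)$ repeatedly. The counter gains one when $w$ wins and loses one otherwise. The trial ends when the counter reaches $0$ or $B$, and in the latter case it is a *hit*. By Fact 9, a trial lasts at most $2B$ duels in expectation, and its hit probability $\phi_{w,j}$ satisfies
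$$2\Delta_{w,j}^+\le\phi_{w,j}\le4\Delta_{w,j}^++1/B,\tag{2}$$
where $z^+=\max\{z,0\}$.

The sieve maintains a set $S$ of candidates and a collection of *tokens*, numbered in order of creation. Each token belongs to an arm and has a *level*. In subscripts, a token stands for its arm. A token is *active* if its arm is in $S$.

For tokens $x,y$, $\mathrm{Test}(x,y,\lambda)$ runs a Poisson$(\lambda)$ number of trials of $x$'s arm against $y$'s arm and returns the number of hits. The result is Poisson with mean $\lambda\phi_{x,y}$.

Let $L=160\log(KB)$. A token $y$ at level $\ell$ is *blocked* while the vetoes cast on $(y,\ell)$ by currently active tokens total at least $L$. Deleting a candidate can therefore unblock tokens.

> **Algorithm 1:** $\mathrm{Sieve}(A,S_0,B)$, where $S_0\subseteq A\subseteq[K]$, $n=|A|$ and $m=|S_0|\ge2$.
>
> 1. Set $S=S_0$. Give $\lceil n/m\rceil$ tokens to each arm of $S_0$ and one token to each other arm of $A$, all at level $0$.
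> 2. While some unblocked token has level at most $D$, take such a token $y$ of least level $\ell$, breaking ties by number.
>    - **Poll.** Each active token $x$ that has not yet voted on $(y,\ell)$ votes by casting $\mathrm{Test}(x,y,2^\ell/n)$ vetoes. If $y$ is now blocked, delete its arm from $S$ and go to the next iteration.
>    - **Audit.** Each active token $x$ runs $\mathrm{Test}(x,y,2^\ell/(nL^2))$. Afterwards, each hit creates a level-$0$ token for $x$'s arm. If this would make more than $4n$ tokens, discard everything and restart from step 1.
>    - **Search.** Each $i\in S$ duels $y$'s arm $s_\ell=\lfloor2^\ell B/m\rfloor$ times. Delete $i$ from $S$ if its losses minus its wins exceed $\sqrt{2Ls_\ell}$. Raise $y$ to level $\ell+1$.
> 3. Return $S$ and the number of tokens of each arm.

We call an audit together with the following search a *promotion*. Deleted arms keep their tokens and continue to serve as opponents.

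Candidates veto the use of arms that they beat. If costly arms are used anyway, the audits multiply the winner's tokens until its vetoes take effect. Cyclic preferences can make the vetoes deadlock. Under a total order, an arm that beats the highest surviving loser beats every surviving loser, so only the winner can block it.

Multiplying tokens is a form of multiplicative reweighting (Clarkson, 1995). Its use to control regret is related to the self-play arguments of Ailon et al. (2014) and Saha and Gaillard (2022). Random-walk comparisons appear in Chen and Frazier (2017).

### 3.2 VETO1 algorithm

> **Algorithm 2:** VETO1, given $\gamma$ and $T$.
>
> Let $B$ be the least power of two with $B\ge1920/\gamma^2$ and $B^2\ge3LK/\gamma^2$. Repeat the following steps.
>
> 1. **Find.** Set $S=[K]$. While $m=|S|>1$, run $\mathrm{Sieve}([K],S,B)$. If the output is a single arm, it becomes the new $S$. Otherwise, the new $S$ consists of the output arms with at least $8K/m$ tokens. Let $\hat w$ be the remaining arm, or any arm if none remains.
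> 2. **Check.** For each $j\ne\hat w$, let $\eta$ run through $1/2,1/4,\dots$, down to the first value at most $\gamma/2$. For each $\eta$, estimate $\Delta_{\hat w,j}$ from $\lceil2\log T/\eta^2\rceil$ duels. As soon as an estimate exceeds $\eta-\gamma$, *clear* $j$ and move to the next arm. If every $j$ is cleared, commit to $\hat w$.

**Theorem 3.** *Let $K\ge2$, $\gamma\le1/4$ and $T\ge3$. On every $M\in\mathcal M_{\rm o}$ with margin $\gamma$, VETO1 satisfies*
$$\mathbb E[R(T)]=O\Big(\frac{K\log T}\gamma+\Big(\frac{K^{3/2}}\gamma+\frac K{\gamma^2}\Big)\log^5\frac K\gamma\Big).$$
*Moreover,*
$$V(\mathcal M_{\rm C})=O\Big(\frac{K\log T}\gamma+\frac{K^2}{\gamma^2}\log\frac K\gamma\Big),\qquad V(\mathcal M_{\rm m})=O\Big(\frac{K\log T}\gamma\Big).$$

The proof is in Section 4. Together with Theorem 2, it establishes the table in Section 1 in the parameter range of Theorem 2.

### 3.3 Gap between a known and an unknown margin

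VETO1 uses the margin to discard arms without finding their opponents. The next result, proved in Appendix A, shows that such knowledge is necessary.

**Proposition 4.** *Let $K,\gamma,T$ be as in Theorem 2. Suppose that an algorithm has $\mathbb E[R(T)]\le T\gamma^2/(8K)$ on all of $\mathcal M_{\rm o}$. Then its expected regret is $\Omega(K^2/\gamma^2)$ on some $M\in\mathcal M_{\rm o}$ with margin $\gamma$.*

In this example the useful opponents are themselves costly, and the lower bound has order $K^2c_{\max}$. VETO2 pays this term and otherwise keeps the benefit of a total order.

### 3.4 VETO2 algorithm

The initial phase below follows the plug-in idea of RMED2FH. Its only purpose is to obtain the exact asymptotic constant.

> **Algorithm 3:** VETO2, given $T$.
>
> **Initial phase**, abandoned if it would exceed $\log T\log\log T$ rounds. Duel each pair $\lceil\sqrt{\log T}\rceil$ times. If the empirical matrix $\hat\mu$ has a Condorcet winner $\hat w$, compute its minimizers $\hat b(i)$. For each $i\ne\hat w$, compute a new estimate $\tilde\mu_i$ of $\mu_{i,\hat b(i)}$ from
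> $$n_i=\big\lceil(1+(\log T)^{-1/10})\log T/d(\hat\mu_{i,\hat b(i)},1/2)\big\rceil$$
> duels. Commit to $\hat w$ if $\tilde\mu_i<1/2$ and $n_id(\tilde\mu_i,1/2)\ge\log T$ for all $i\ne\hat w$.
>
> **Phases** $W=2K,4K,8K,\dots$, with $\Lambda=20\log W$.
>
> 1. **Find.** Set $S=[K]$. While $|S|>1$, and at most $\lceil\log_2K\rceil+4$ times, replace $S$ by the output of $\mathrm{Sieve}(S,S,B)$. Here $B$ is the largest power of two at most $W/|S|$. End the phase unless $S$ is a singleton $\{\hat w\}$.
> 2. **Price.** Set $\pi_{\hat w}=0$ and $J=[K]\setminus\{\hat w\}$. For $\eta=1/2,1/4,\dots$, while $0<|J|/\eta\le W$, do the following for each $j\in J$. Compute an estimate $z$ of $\Delta_{\hat w,j}$ from $\lceil\Lambda/\eta^2\rceil$ duels. Set $\pi_j=z^++\eta$ and $g_{\hat w,j}=z-\eta$. Remove $j$ from $J$ if $z\ge2\eta$.
> 3. **Screen.** For each ordered pair of distinct arms $i,j\ne\hat w$, compute an estimate $z$ of $\Delta_{j,i}$ from $n_{i,j}=\lfloor W/(K^2(\pi_i+\pi_j))\rfloor$ duels. Set $g_{j,i}=z-\sqrt{\Lambda/n_{i,j}}$, or $g_{j,i}=0$ if $n_{i,j}=0$.
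> 4. **Verify.** For $i\ne\hat w$, let $\hat c_i=\min_{j:g_{j,i}>0}(\pi_i+\pi_j)/g_{j,i}^2$, where $\min\emptyset=\infty$. End the phase if $\log T\sum_i\hat c_i>W$. Otherwise, duel each $i$ with its minimizer $j$ for $\lceil4\log T/g_{j,i}^2\rceil$ rounds. Commit to $\hat w$ if each resulting estimate of $\Delta_{j,i}$ is at least $g_{j,i}/2$.

Let $H=\sum_{i\ne1}1/\Delta_i$ and $\gamma_b=\min_{i\ne1}\Delta_{b(i),i}$. Define
$$U=(C^*+1)\log T+K^2c_{\max}+\frac{K\sqrt{K+\log T}}{\gamma_b},\qquad F=\begin{cases}0&\text{if }M\in\mathcal M_{\rm o},\\ \min\{H,\,K^2/\gamma_b^2\}&\text{otherwise.}\end{cases}$$

**Theorem 5.** *For every $M\in\mathcal M_{\rm C}$ and $T\ge\max\{K,16\}$, VETO2 satisfies*
$$\mathbb E[R(T)]=O(W^*\log^7W^*),\qquad\text{where }W^*=\min\{H\log T,\ U+F\}.$$
*For every fixed $M\in\mathcal M_{\rm C}$, it also satisfies $\limsup_{T\to\infty}\mathbb E[R(T)]/\log T\le C^*$.*

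**Corollary 6.** *Let $K\ge12$, $c\ge4$, $\Delta\le1/(Kc)$ and $T\ge K/\Delta^2$. Consider the matrices with $c_{\max}\le c$ in which every loser has gap at least $\Delta$. Up to powers of $\log T$, their minimax regret is $K^{3/2}\sqrt{c/\Delta}$ within $\mathcal M_{\rm o}$ and $K/\Delta$ within $\mathcal M_{\rm C}$. VETO2 attains both rates.*

**Proof.** The lower bounds are parts 3 and 1 of Lemma 1 with $\gamma^2=2\Delta/c$. For the upper bounds, (1) gives $\gamma_b^{-2}\le8c/\Delta$. Also $H\le K/\Delta$ and $C^*\le K^2c\le K^{3/2}\sqrt{c/\Delta}$. Now apply Theorem 5. ∎

## 4 Regret Analysis

The analysis rests on two lemmas about the sieve, both proved in Appendix B. The first bounds its cost without any transitivity.

**Lemma 7.** *The expected number of duels in $\mathrm{Sieve}(A,S_0,B)$ is $O(nB^2)$. If $1\in S_0$, its expected regret is $O(nBL^3)$, and its output $S$ satisfies $\mathbb E\sum_{i\in S}\Delta_i=O(mL^3/B)$.*

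The second describes its progress. Let $Z_1$ be the number of tokens of arm $1$.

**Lemma 8.** *Let $1\in S_0$. With probability at least $1-(KB)^{-50}$, the output contains arm $1$ and has the following properties.*

1. *If some $j\in A$ beats $i$ by $g$, and $B\ge3Lm/g^2$, then $i\notin S$.*
2. *Suppose that $M\in\mathcal M_{\rm o}$ and that $i$ is the highest-ranked loser in $S$. If $j\in A$ beats $i$ by $g$, and $B^2\ge3Lm/g^2$, then*
$$Z_1\phi_{1,j}\ge\frac{nBg^2}{240\,m}.\tag{3}$$

**Proof of Theorem 3.** We first analyze Find. Consider a call with $1\in S_0$ in which the event of Lemma 8 holds. If the output contains a loser, then the margin assumption, (3) and $\phi_{1,j}\le1$ give
$$Z_1\ge\frac{KB\gamma^2}{240m}\ge\frac{8K}m.$$
So arm $1$ is retained whether or not a loser survives.

There are at most $4K$ tokens, so every call at least halves $|S|$. Hence Find makes at most $\log_2K$ calls and fails with probability at most $(KB)^{-50}\log_2K\le\gamma$.

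By Lemma 7, the calls with $1\in S_0$ cost $O(KBL^3\log K)$ in expectation. The other calls contribute $O(1)$, by the bound on their length and on the probability of losing arm $1$. Finally, $L=O(\log(K/\gamma))$ and $B=O(\gamma^{-2}+\sqrt{KL}/\gamma)$. Thus one execution of Find costs at most the second term of the claimed bound.

In Check, each estimate has error less than $\eta$ except with probability $2T^{-4}$, by Hoeffding's inequality. At most $T$ estimates start before the horizon, so inaccurate estimates contribute $O(1)$ to the expected regret. Suppose that all estimates are accurate.

- If $\hat w\ne1$, an arm that beats $\hat w$ by at least $\gamma$ is never cleared. Check then ends without committing, after $O(K\log T/\gamma^2)$ rounds.
- If $\hat w=1$, arm $j$ is cleared at the latest when $\eta\le(\Delta_j+\gamma)/2$. This costs $O(\Delta_j\log T/(\Delta_j+\gamma)^2)=O(\log T/\gamma)$.

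The expected number of wrong guesses before the first correct one is at most $\gamma/(1-\gamma)$. Therefore all executions of Check cost $O(K\log T/\gamma)$ in expectation, and Find is executed $O(1)$ times in expectation. This proves the first claim.

For $\mathcal M_{\rm C}$, replace Find by exhaustive search. Duel each pair $\lceil2\gamma^{-2}\log(K^2/\gamma)\rceil$ times, and return an arm that maximizes its smallest estimated $\Delta_{i,j}$. With probability at least $1-\gamma$, all errors are below $\gamma/2$ and the result is arm $1$. The analysis of Check is unchanged.

For $\mathcal M_{\rm m}$, each loser $i$ is beaten by at least $\gamma$ by some $j$. Either $j=1$ or $\Delta_i\ge\min\{\Delta_j,\gamma\}$. Induction down the order gives $\Delta_i\ge\gamma$ for all losers. The claim now follows from Saha and Gaillard (2022, Corollary 1), whose algorithm has expected regret $O(H\log T)$ on every $M\in\mathcal M_{\rm C}$. ∎

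**Proof sketch of Theorem 5.** Phase $W$ costs $O(W\log^4W)$ whether or not it succeeds. Under a total order, (3) is incompatible with $Z_1\le4K$ once $W$ exceeds $U$ by a logarithmic factor, so the first sieve returns the winner alone. For any matrix, Lemma 7 halves the expected number of losers per call once $W$ similarly exceeds $H$. When the winner is known, the gaps can be estimated and cheap opponents selected. Appendix C gives the full proof.

## 5 Discussion

The total order and Condorcet models share their asymptotic regret, but the cost of finding opponents separates them polynomially. We determined this cost up to logarithmic factors. Three questions remain.

First, our constants and logarithmic factors are large, our algorithms use the horizon, and we report no experiments. A practical anytime algorithm with the $K^{3/2}$ rate would be valuable.

Second, our lower bounds are minimax. We do not claim that Theorem 5 is tight on every matrix. In particular, it does not exploit arms that have many good opponents.

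Third, it is natural to ask whether the same exponents arise for Copeland winners, where eliminating an arm requires several opponents.

## Appendix A. Proofs on Regret Lower Bounds

Let $\epsilon=10^{-4}$. We use the following conventions.

**Matrices.** Unspecified pairs are tied. Arms left over by a construction lose by $1/4$ to every arm that it uses. By (1), any arm beaten by $1/4$ has $c_i\le2$, since all our gaps are at most $1/4$.

Suppose that a matrix has a Condorcet winner and that its relation "beats" is acyclic. Perturbing the ties along a linear extension puts it in $\mathcal M_{\rm o}$. This preserves the gaps and the margin, and it cannot increase any $c_i$. At fixed $T$, the expected regret is continuous in the perturbation. We therefore treat such matrices as members of $\mathcal M_{\rm o}$.

For a matrix $Q$ and an arm $w$, obtain $Q^w$ by replacing $\Delta_{w,k}$ with $\max\{\Delta_{w,k},\Delta\}$ for all $k\ne w$. Then $w$ is the winner of $Q^w$, and every loser has gap at least $\Delta$. An algorithm can be run on $Q$ even if $Q$ has no winner.

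**Alarms.** For a set $E$ of unordered pairs and a real $a>0$, the *alarm* $(E,a)$ is the first round in which the number of selections from $E$ exceeds $a$. The history at a stopping round includes that round's selection but not its outcome. So at most $a$ outcomes from $E$ are observed by the time the alarm rings.

Suppose that the laws $P,P'$ of the history at $\min\{\tau,\tau',T\}$ have divergence at most $\kappa$. The event $\{\tau\le T,\ \tau<\tau'\}$ is determined by this history, so Pinsker's inequality gives
$$P(\tau\le T)\le P(\tau'\le T)+P'(\tau\le T)+\sqrt{\kappa/2}.\tag{4}$$
All divergences below are bounded using Fact 11.

### A.1 Proof of Lemma 1, parts 1 and 2

Take $q\in\{2,3\}$ groups, each with $h$ candidates and $k$ helpers. Each candidate beats the helpers of its own group by $1/4$. For each candidate and each other group, independently choose a uniform helper of that group, and let it beat the candidate by $\gamma$. Call this random matrix $Q$, and let $w$ be a uniform candidate. Then $Q^w$ has margin $\gamma$.

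For part 1, take $q=3$ and $h=k=\lfloor K/6\rfloor$. Each losing candidate is beaten by $\gamma$ by a helper outside $w$'s group. Both arms have gap $\Delta$, so $c_{\max}\le2+\Delta/\gamma^2$.

For part 2, take $q=2$, $h=1$ and $k=\lfloor K/2\rfloor-1$. Then $Q^w$ is acyclic: list $w$, its helpers, the other candidate, and that candidate's helpers.

It remains to prove that the average regret on $Q^w$ is $\Omega(\rho)$, where
$$\rho=\epsilon^2\min\Big\{\frac{hk}{24\gamma^2},\ \frac h{4\Delta}\Big\}.$$
Define two stopping rounds.

- $\tau_w$ is the earlier of the alarms (pairs of $w$ with a helper, $\epsilon k/\gamma^2$) and (pairs containing $w$, $\epsilon/\Delta^2$).
- $\tau$ is the earlier of the alarms (pairs containing a helper, $\epsilon^2hk/\gamma^2$) and (all pairs, $\epsilon^2h/\Delta^2$). Note that $\tau\le T$.

Run the algorithm on $Q$, so that $w$ is independent of the history. At most $\epsilon h+2\epsilon h$ candidates have an alarm that rings before $\tau$. Hence $\Pr(\tau_w<\tau)\le2\epsilon$.

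Now evaluate the first $\tau$ selections with the regret function of $Q^w$. We claim that, given the history, the value is at least $\rho$ with probability at least $1/3$.

- If the helper alarm rang, the helpers of some group appear in at least a third of the counted rounds. With probability at least $1/3$, $w$ lies in that group. Each such round then costs at least $1/8$.
- Otherwise $\tau>\epsilon^2h/\Delta^2$. At most one candidate duels itself in more than half of the rounds. With probability at least $1/2$, $w$ is not that candidate. At least half of the rounds then cost $\Delta/2$ or more.

So, under $Q$, the event that $\tau\le\tau_w$ and the value is at least $\rho$ has probability at least $1/3-2\epsilon$. Given $w$, this event is determined by the history at $\min\{\tau_w,T\}$.

The matrix $Q^w$ does not depend on which helpers were chosen to beat $w$, and each eligible helper is chosen with probability $1/k$. Averaged over these choices, the divergence of that history under $Q^w$ from its law under $Q$ is at most
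$$6(2\gamma)^2\cdot\frac1k\cdot\frac{\epsilon k}{\gamma^2}+6\Delta^2\cdot\frac\epsilon{\Delta^2}=30\epsilon.$$
By the Pinsker and Jensen inequalities, the event has average probability at least $1/3-2\epsilon-\sqrt{15\epsilon}>1/4$ under $Q^w$. The average regret is therefore at least $\rho/4$. ∎

### A.2 Proof of Lemma 1, part 3

Let $m=\lfloor K/4\rfloor\ge3$ and $p=\gamma/\sqrt m$. Each of $m$ candidates $v$ has a deputy and two helpers. Candidate $v$ beats its deputy by $1/4$, and the deputy beats both helpers by $1/4$.

The hidden parameter $\theta$ consists of a permutation $\sigma$ of the candidates that is a single cycle, and a designation of one helper of each $v$ as *useful*. The useful helper of $v$ beats $\sigma(v)$ by $\gamma$. Denote this pair by $e_{\sigma(v)}$. The other helper is a *decoy* and loses to every candidate by $p$. Call this matrix $Q_\theta$.

For each candidate $w$, the matrix $Q_\theta^w$ is acyclic. Indeed, list the triples (candidate, deputy, useful helper) along $\sigma$ starting at $w$, and then list the decoys. This matrix has margin $\gamma$. Each losing candidate and each useful helper has gap $\Delta$, so $c_{\max}\le2+\Delta/\gamma^2$. Each decoy has gap at least $p$.

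Suppose, for a contradiction, that the expected regret on every $Q_\theta^w$ is at most $\rho=\epsilon^2\min\{m/p,m/\Delta\}$.

**First step (the path is rarely found).** Fix $w$. Draw a uniform $\theta$ and an independent uniform set $X$ of three candidates. For $v\in X$, let $v^+$ be the next member of $X$ along $\sigma$. Define $\theta'$ by setting $\sigma'(v)=\sigma(v^+)$ and exchanging the roles of $v$'s two helpers, for each $v\in X$.

The permutation $\sigma'$ is again a single cycle, and it visits $X$ in the opposite cyclic order. Repeating the operation restores $\theta$. Thus $(\theta,\theta',X)$ and $(\theta',\theta,X)$ have the same law.

Let $\tau$ be the earliest, over $v\in X$, of the alarms (pairs containing $v$'s useful helper, $\epsilon/p^2$) and $(\{e_{\sigma(v)}\},\epsilon/\gamma^2)$. Define $\tau'$ in the same way from $\theta'$.

The matrices $Q_\theta^w$ and $Q_{\theta'}^w$ differ only on pairs that contain one of the six helpers of $X$. They differ by at most $2\gamma$ on the six designated pairs and by at most $p$ on the rest. The divergence in (4) is therefore at most $6\cdot24\epsilon+6\cdot6\epsilon=180\epsilon$.

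Under $Q_\theta^w$, the run is independent of $X$, and all alarms defining $\tau'$ concern decoys. The expected total number of appearances of decoys is at most $2\rho/p\le2\epsilon^2m/p^2$. This has two consequences.

- In expectation, at most $2\epsilon m$ decoys appear more than $\epsilon/p^2$ times. Each belongs to a member of $X$ with probability $3/m$.
- In expectation, at most $2\epsilon m^2$ decoy–candidate pairs are selected more than $\epsilon/\gamma^2$ times. The pair of $v$'s decoy with $u$ is designated in $\theta'$ only if $v$ and $\sigma^{-1}(u)$ are distinct members of $X$. This has probability at most $6/(m(m-1))\le9/m^2$.

On average, then, $\Pr(\tau'\le T)\le24\epsilon$ under $Q_\theta^w$. By symmetry, $\Pr(\tau\le T)\le24\epsilon$ under $Q_{\theta'}^w$. Averaging (4) gives, under $Q_\theta^w$,
$$\Pr(\tau\le T)\le48\epsilon+\sqrt{90\epsilon}\le0.1.$$
A uniform member of $\sigma(X)$ is a uniform candidate $u$, independent of the run. So $e_u$ is selected more than $\epsilon/\gamma^2$ times with probability at most $0.1$.

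**Second step (the winner is rarely played).** Draw a uniform $\theta$ and a uniform ordered pair of distinct candidates $w,w'$. For a candidate $u$, let $\tau_u$ be the earlier of the alarms $(\{e_u\},\epsilon/\gamma^2)$ and (pairs containing $u$, $\epsilon/\Delta^2$).

Under $Q_\theta^w$, the expected number of losers that appear more than $\epsilon/\Delta^2$ times is at most $2\rho\Delta/\epsilon\le2\epsilon m$. Together with the first step, this gives
$$\Pr(\tau_{w'}\le T)\le\frac m{m-1}(0.1+2\epsilon)\le0.16.$$
The same bound holds for $\tau_w$ under $Q_\theta^{w'}$.

These two matrices differ by at most $2\gamma$ on $e_w$ and $e_{w'}$, by at most $2\Delta$ on the other pairs containing $w$ or $w'$, and nowhere else. The stopped divergence is at most $96\epsilon$. By (4), under $Q_\theta^w$,
$$\Pr(\tau_w\le T)\le0.32+\sqrt{48\epsilon}<1/2.$$

If $\tau_w>T$, the winner is absent from at least $T/2$ rounds, and each of them costs at least $\Delta$. The average regret is thus at least $T\Delta/4\ge m/\Delta>\rho$. This is a contradiction. ∎

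### A.3 Proof of Theorem 2

Lemma 1 with $\Delta=\gamma^2/K$ gives all terms that do not involve $T$. Since the models are nested, it remains to bound $V(\mathcal M_{\rm s})$, for which we use the standard argument.

Consider the matrices in which, for some ordering, each arm beats every later arm by exactly $\gamma$. Suppose that the expected regret on all of them is at most $\rho=\epsilon K\log T/\gamma$, and fix one of them. Some loser $i$ appears in at most $2\rho/(\gamma(K-1))\le4\epsilon\log T/\gamma^2$ rounds in expectation. Moving $i$ to the front gives a second such matrix, at divergence at most $96\epsilon\log T$.

Apply the Bretagnolle–Huber inequality to the event that $i$ appears in at least $T/2$ rounds. It gives $2\rho\ge(T\gamma/8)\,T^{-96\epsilon}$. Since $K/\gamma^2\le\sqrt T$, we obtain $16\epsilon\log T\ge T^{1/2-96\epsilon}\ge T^{1/4}$, which is false. ∎

### A.4 Proof of Proposition 4

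Let $\Delta=\gamma^2/K$ and $k=\lfloor K/3\rfloor$. In $Q$, the winner beats $k$ helpers by $1/4$ and $k$ candidates by $\Delta$. Each candidate loses by $\gamma$ to an independent uniform helper. The matrix $Q$ is acyclic and has margin $\gamma$, and each $Q^w$ is acyclic.

For a candidate $w$, define $\tau_w$ as in A.1. Under $Q^w$, the event $\tau_w>T$ forces regret at least $T\Delta/2$. By hypothesis its probability is at most $1/4$.

As in A.1, the average divergence of the stopped history under $Q^w$ from its law under $Q$ is at most $48\epsilon$. The constant is larger because one entry now changes by $2\Delta$. Hence $\Pr(\tau_w\le T)\ge3/4-\sqrt{24\epsilon}\ge1/2$ on average under $Q$.

Under $Q$, each appearance of $w$ costs $\Delta/2$, and each of its duels with a helper costs a further $1/8$. Summing over $w$, the average regret is at least
$$\frac k2\min\Big\{\frac{\epsilon k}{8\gamma^2},\frac\epsilon{2\Delta}\Big\}=\Omega(K^2/\gamma^2).\qquad∎$$

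## Appendix B. Proofs of Lemmas 7 and 8

A *run* is an execution of the sieve from step 1 until it restarts or returns. It begins with between $n$ and $2n$ tokens. It has finitely many iterations, because every iteration casts a new vote or begins a promotion. Note that $L\ge160$ and $D+1\le L/100$.

A token can become blocked only during its own poll, and its arm is then deleted. Hence no active token is blocked at the start of an iteration. Because the least level is chosen first, the following invariant holds:
$$\text{when a token of level }\ell\text{ is chosen, every active token has level at least }\ell.\tag{5}$$

### B.1 The good event

Call a promotion of $(y,\ell)$ *light* if, at its start, $\sum_{x\text{ active}}2^\ell\phi_{x,y}/n\le4L$. For one run, let $\mathcal G$ be the intersection of the following events.

- **(G1)** In every search with $s_\ell\ge1$, each arm's losses minus wins deviate from their mean by less than $\sqrt{2Ls_\ell}$.
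- **(G2)** For every $(y,\ell)$, the tokens $x$ with $2^\ell\phi_{x,y}\le1$ cast fewer than $L/2$ vetoes in total.
- **(G3)** For every $(y,\ell)$, the first $\lfloor Ln/(40\cdot2^\ell\phi_{1,y})\rfloor$ votes by tokens of arm $1$, or all of them if there are fewer, contain fewer than $L/2$ vetoes.
- **(G4)** Every promotion is light.

There are at most $4n(D+1)$ pairs $(y,\ell)$. For each pair, (G1) fails with probability at most $2ne^{-L}$, by Hoeffding's inequality. The votes in (G2) have total mean at most $4\le L/40$, and those in (G3) have total mean at most $L/40$. By Fact 10, each of these two conditions fails with probability at most $e^{-L}$ per pair.

Condition (G4) needs more care, because the active set at a promotion may depend on earlier votes. Draw in advance, independently, the result of every possible vote, audit and search. Index these results by the token numbers, arms and level involved. A run reads each result at most once.

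Fix a token number $y$ and a level $\ell$. Define a *frozen run* that uses the same results, with one change. When $(y,\ell)$ is first chosen, no poll is held, $y$'s arm is deleted, and $y$ stays blocked forever. The frozen run is independent of the votes on $(y,\ell)$. It passes through at most $5n$ active sets, since the active set changes only when a token is created or an arm is deleted.

In the real run, every unsuccessful poll of $(y,\ell)$ after the first changes nothing except the votes on $(y,\ell)$. Apart from those iterations, the two runs agree until $(y,\ell)$ is promoted. The active set at that promotion is therefore one of the active sets of the frozen run. All its members have voted, and their vetoes total less than $L$.

Condition on the frozen run. For each of its active sets, the total of the predrawn votes on $(y,\ell)$ is Poisson with mean $\sum_x2^\ell\phi_{x,y}/n$. If this mean exceeds $4L$, the total is less than $L$ with probability at most $e^{-L}$, by Fact 10. So (G4) fails for $(y,\ell)$ with probability at most $5ne^{-L}$.

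Altogether,
$$\Pr(\mathcal G^c)\le36n^2(D+1)e^{-L}\le(KB)^{-100}.$$

**The winner survives.** Suppose that $1\in S_0$ and $\mathcal G$ holds. For a token $y$ of arm $1$, (2) gives $2^\ell\phi_{x,y}\le1$ for every $x$ and every $\ell\le D$. By (G2), $y$ is never blocked. By (G1), no search deletes arm $1$.

**Restarts are rare.** A light promotion produces at most $4/L$ audit hits in expectation. All light promotions together produce at most $16n(D+1)/L\le0.16n$. A restart needs more than $2n$ hits, so its probability is at most $0.08+\Pr(\mathcal G^c)\le1/2$.

Runs are independent and identically distributed. Hence the expected total cost is at most twice that of one run. Likewise, the expectation of a nonnegative function of the final run is at most twice its expectation for one run, with the function set to zero on restarts.

### B.2 Proof of Lemma 7

Consider one run with $1\in S_0$. Let $\ell(y)$ be the final level of token $y$, and put
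$$\Psi=\sum_y2^{\ell(y)}\Delta_y\le4nB.$$

**First step (bounding $\Psi$).** Consider a light promotion of $(y,\ell)$ at which $1\in S$, and let $Z_1$ be the current number of tokens of arm $1$. The number of audit hits by these tokens is Poisson with mean
$$\nu=\frac{Z_12^\ell\phi_{1,y}}{nL^2}\le\frac4L\le1.$$
By (2), the conditional probability of at least one such hit is at least $\nu/2\ge Z_12^\ell\Delta_y/(nL^2)$.

Assign the value $1/Z_1$ to the promotion if such a hit occurs, and zero otherwise. Every hit increases $Z_1$ or ends the run. So the assigned values sum to at most $\sum_{z\le4n}1/z\le L$. Taking conditional expectations gives
$$\mathbb E\sum2^\ell\Delta_y\le nL^3,$$
where the sum is over light promotions at which $1\in S$.

On $\mathcal G$, this sum covers all promotions. A completed promotion increases $2^{\ell(y)}\Delta_y$ by exactly $2^\ell\Delta_y$, and each token starts with a contribution of at most $1/2$. Therefore
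$$\mathbb E\Psi\le2n+nL^3+4nB\Pr(\mathcal G^c)=O(nL^3).$$

**Second step (bounding the regret by $\Psi$).** The conditional expected regret of $\mathrm{Test}(x,y,\lambda)$ is at most $\lambda B(\Delta_x+\Delta_y)$. Charge this amount, for each vote and each audit, to the triple $(x,y,\ell)$. Divide the regret of arm $i$'s search against $(y,\ell)$ equally among the initial tokens $x$ of $i$, of which there are at least $n/m$. Each triple is then charged at most
$$\frac{3\cdot2^\ell B}n(\Delta_x+\Delta_y).$$

By (5), a charged triple has $\ell\le\min\{\ell(x),\ell(y)\}$. Summing over $\ell$ shows that the ordered pair $(x,y)$ is charged at most
$$\frac{6B}n\big(2^{\ell(x)}\Delta_x+2^{\ell(y)}\Delta_y\big).$$
There are at most $4n$ tokens, so the total charge is at most $48B\Psi$. The expected regret is at most the expected total charge, which is $O(nBL^3)$.

Replacing every gap by $1$ in this step bounds the expected number of duels by $48B\cdot8nB$. This bound does not require $1\in S_0$.

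**Last step (the surviving gaps).** When a run returns, every active token is at level $D+1$, because none is blocked. Thus $(n/m)\cdot2B\sum_{i\in S}\Delta_i\le\Psi$, which gives the last claim. Restarts change each bound by a factor of at most two. ∎

### B.3 Proof of Lemma 8

The final run satisfies $\mathcal G$ with probability at least $1-2(KB)^{-100}$. Assume that it does. Then $1\in S$.

Let $j$ beat $i$ by $g$, and let $y$ be an initial token of $j$. In a search of $s\ge2L/g^2$ duels against $j$, (G1) shows that $i$'s losses minus wins exceed $2gs-\sqrt{2Ls}\ge\sqrt{2Ls}$. Hence
$$\text{if }i\text{ survives, then }y\text{ was never promoted from a level with }s_\ell\ge2L/g^2.\tag{6}$$

By (G2), no token is blocked at level $0$, so $y$ is promoted from level $0$. Under the hypothesis of part 1, $s_0\ge2L/g^2$. Part 1 follows from (6).

In part 2, $s_D=\lfloor B^2/m\rfloor\ge2L/g^2$. By (6), $y$ ends blocked at some level $1\le\ell\le D$ with $s_{\ell-1}<2L/g^2$. This implies
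$$2^\ell\le\frac{6Lm}{Bg^2}.$$

Every surviving loser $w$ is ranked no higher than $i$, and hence below $j$. By (2), $\phi_{w,j}\le1/B$. So (G2) shows that the surviving losers cast fewer than $L/2$ of the vetoes on $(y,\ell)$. Since $y$ is blocked, arm $1$ cast more than $L/2$.

By (G3), $Z_1>Ln/(40\cdot2^\ell\phi_{1,j})$. Substituting the bound on $2^\ell$ gives (3). ∎

## Appendix C. Full Proof of Theorem 5

Below, $C$ denotes a sufficiently large absolute constant.

**First step (wrong commitments).** If the initial phase proposes $\hat w\ne1$, then arm $1$ passes its elimination test with probability at most $1/T$, by the Chernoff bound. In a later phase with $\hat w\ne1$, the corresponding probability is at most $T^{-2}$, by Hoeffding's inequality. At most $T$ verifications start before the horizon. Wrong commitments therefore contribute $O(1)$ to the expected regret.

**Second step (the cost of a phase).** Every sieve call in phase $W$ has $W\le KB\le W^2$, so $L=O(\log W)$. By Lemma 8, Find loses arm $1$ with probability at most $W^{-40}$. Each estimate in Price or Screen exceeds its error radius, $\eta$ or $\sqrt{\Lambda/n_{i,j}}$, with probability at most $2W^{-40}$. There are at most $W^2$ such estimates.

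Whatever happens, $\pi_i\ge1/W$ for all $i\ne\hat w$. With Lemma 7, this shows that each step has conditional expected length $O(W^3)$. So the failures above contribute $O(1)$ to the expected regret of the phase.

Now suppose that $\hat w=1$ and that the estimates in Price and Screen are accurate. Then the following statements hold.

- (a) Every arm sampled at accuracy $\eta$ has $\Delta_j\le6\eta$, since it was not removed at accuracy $2\eta$. For $\eta=1/2$ this is trivial.
- (b) An arm removed from $J$ has $\pi_j\le3\Delta_j$ and $g_{1,j}\ge\Delta_j/3$. Hence $\hat c_j\le27/\Delta_j$.
- (c) If an arm is never removed, the last accuracy used is below $2K/W$. Hence $\Delta_j<6K/W$ and $\pi_j\le\Delta_j+4K/W$.
- (d) Every arm has $\Delta_j\le\pi_j$, and every positive $g_{j,i}$ is at most $\Delta_{j,i}$.

By (a), Price costs $O(W\Lambda)$ at each of its $O(\log W)$ accuracies. By (d), Screen and Verify cost $O(W)$. By Lemma 7, Find costs $O(W\log^4W)$ in expectation. So the phase has expected regret $O(W\log^4W)$.

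**Third step (Find succeeds).** Apart from the failures in Lemma 8, Find returns $\{1\}$ with probability at least $15/16$ in each of three cases.

*Case $W\ge CH\log^3W$.* In a call on $m\ge2$ arms that include the winner, the Cauchy–Schwarz inequality bounds the number of surviving losers by $(H\sum_{i\in S}\Delta_i)^{1/2}$. Since $B\ge W/(2m)$, Lemma 7 and Jensen's inequality bound its expectation by
$$O\big(m\sqrt{HL^3/W}\big)\le m/4\le(m-1)/2.$$
After $\lceil\log_2K\rceil+4$ calls, the winner and a loser both remain with probability at most $1/16$.

*Case $W\ge CK^2\log W/\gamma_b^2$.* The first call has $n=m=K$ and $B=W/K$. It deletes every loser, by part 1 of Lemma 8.

*Case $M\in\mathcal M_{\rm o}$ and $W\ge CU\log W$.* Suppose that a loser survives the first call, and let $i$ be the highest one. Since $B^2\ge3LK/\gamma_b^2$, (3) applies with $j=b(i)$. Using $Z_1\le4K$, (2) and (1), we obtain
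$$B\le960K\Big(32c_{\max}+\frac1{B\gamma_b^2}\Big).$$
This contradicts $B\ge C(Kc_{\max}+\sqrt K/\gamma_b)$.

**Fourth step (Verify succeeds).** Suppose that $\hat w=1$ and that the estimates are accurate. We show that the budget condition in Verify holds in two cases.

*Case $W\ge27H\log T$.* By (a), $|J|/\eta\le6H\le W$ throughout Price, so every arm is removed from $J$. By (b), $\log T\sum_i\hat c_i\le W$.

*Case $W\ge CU\log W$.* Fix a loser $i$, and put $j=b(i)$ and $g=\Delta_{j,i}$. If $j=1$, then $\Delta_i\ge\gamma_b\ge6K/W$. By (c), (b) and (1), $\hat c_i\le27/\Delta_i\le216c_i$. If $j\ne1$, then (b), (c) and (1) give
$$\frac{\pi_i+\pi_j}{g^2}\le24c_i+\frac{8K}{W\gamma_b^2}\le\frac W{17\Lambda K^2}.$$
Hence $n_{i,j}\ge16\Lambda/g^2$ and $g_{j,i}\ge g/2$. Summing over the losers,
$$\log T\sum_i\hat c_i\le216\,C^*\log T+\frac{32K^2\log T}{W\gamma_b^2}\le W.$$

In either case, (d) and Hoeffding's inequality show that all tests pass with probability at least $1-K/T^2\ge15/16$.

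**Fifth step (the finite-time bound).** Note that $W^*\ge\max\{K,\log T\}$. By the preceding two steps, there is a phase $W_0=O(W^*\log^3W^*)$ such that every phase $W\ge W_0$, if reached, commits with probability at least $3/4$. The phases therefore cost
$$O(W_0\log^4W_0)+\sum_{k\ge0}4^{-k}\,O\big(2^kW_0\log^4(2^kW_0)\big)=O(W^*\log^7W^*).$$
The initial phase costs at most $\log T\log\log T\le W^*\log W^*$. This proves the first claim.

**Last step (the asymptotic bound).** Fix $M$, and let constants depend on it. Put $\xi=(\log T)^{-1/5}$. All estimates in the initial phase are within $\xi$ of their means, except with probability $O(\exp(-2(\log T)^{1/10}))$.

Suppose that they are, and that $T$ is large. Then $\hat w=1$, and each $\hat b(i)$ attains the minimum that defines $c_i$. Here a tied opponent cannot be selected, because its empirical cost tends to infinity. The errors in the divergences are $O(\xi\log(1/\xi))=o((\log T)^{-1/10})$, so all tests pass. The phase lasts $O(\log T)$ rounds and is not abandoned. Its regret is $(1+o(1))C^*\log T$.

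On the exceptional event, the initial phase and the later phases have conditional expected regret $O(\log^2T)$, by the fifth step. They contribute $o(1)$ in total. Wrong commitments were bounded in the first step. ∎

## Appendix D. Facts

**Fact 9 (Gambler's ruin).** *A trial satisfies (2), and its expected length is at most $2B$.*

**Proof.** Let $z=\Delta_{w,j}$, and let $N$ be the length of the trial. The cases $z=\pm1/2$ are immediate. Otherwise put $r=(1-2z)/(1+2z)$. The classical ruin formula gives $\phi=1/\sum_{k<B}r^k$, and Wald's identity gives $2z\,\mathbb EN=B\phi-1$.

- If $z=0$, then $\phi=1/B$ and $\mathbb EN=B-1$.
- If $z>0$, then $\phi=(1-r)+r^B/\sum_{k<B}r^k$. The first term lies in $[2z,4z]$ and the second in $[0,1/B]$.
- If $z<0$, then $1/B\ge\phi\ge r^{-B}/B\ge1/B-(1-1/r)\ge1/B-4|z|$.

In the last two cases, Wald's identity gives $\mathbb EN\le2B$. ∎

**Fact 10 (Poisson tails).** *Let $Y$ be a sum of conditionally Poisson variables whose means are chosen predictably and total at most $L/40$. Then $\Pr(Y\ge L/2)\le e^{-L}$. If instead $Y$ is Poisson with mean at least $4L$, then $\Pr(Y<L)\le e^{-L}$.*

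**Proof.** In the first case, the exponential martingale gives $\mathbb Ee^{3Y}\le\exp((e^3-1)L/40)\le e^{L/2}$. In the second, $\mathbb Ee^{-Y}\le\exp(-4L(1-1/e))\le e^{-2L}$. Apply Markov's inequality. ∎

**Fact 11 (Change of measure; see Kaufmann et al., 2016).** *Let two matrices have all $\Delta_{i,j},\Delta'_{i,j}\in[-1/4,1/4]$. Let $P,P'$ be the laws of an algorithm's history at a bounded stopping time, and let $N_{i,j}$ count the observed outcomes of the pair $\{i,j\}$. Then*
$$\mathrm{KL}(P\|P')=\sum_{i<j}\mathbb E_P[N_{i,j}]\,d(\mu_{i,j},\mu'_{i,j})\le6\sum_{i<j}\mathbb E_P[N_{i,j}]\,(\Delta_{i,j}-\Delta'_{i,j})^2.$$
*Every event $E$ of this history satisfies Pinsker's inequality, $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$, and the Bretagnolle–Huber inequality, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.*
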